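# A Short Proof that Distributed BH Detection Attains Centralized Power at Linear Communication Cost

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider the distributed Benjamini-Hochberg (BH) algorithm of Ermis and Saligrama for a sensor network (SNET) in which $m_1$ of $m$ sensors observe an object. Their main theorem states that, with a suitably large number $k$ of preset tests, the algorithm controls the false discovery rate (FDR) at level $\gamma$, needs $\max\{k,m_1/(1-\gamma)\}$ messages on average, and attains the power of the centralized procedure with high probability. We give a short, self-contained proof. It uses one monotone function and one exponential inequality, and it needs no order statistics and no limit in the network size. The number $k$ depends on neither $m$ nor $m_1$, the message bound has no error term, and the failure probability is exponentially small in $k$. We also determine in what sense the theorem holds. For fixed $k$ the two powers agree to any prescribed accuracy, but the two outputs need not be identical unless the stopping rule is slightly relaxed.

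## 1 Introduction

When sensors have limited range, each one faces its own hypothesis test, and the network must limit false alarms over all the tests together. The BH procedure [1] does this by comparing the ordered test statistics with a line and locating their last crossing. Finding that crossing directly takes a number of messages proportional to the size of the network.

Ermis and Saligrama [5] proposed to raise a common threshold in rounds, let each sensor speak once when the threshold reaches its statistic, and stop at the first crossing after $k$ preset rounds. Their main result, Theorem 5.3 of [5], says that this keeps the FDR guarantee and the centralized power at a cost governed by $m_1$ rather than $m$.

Our proof follows the ratio of the expected number of messages to the number of rounds, which decreases as the threshold rises. The algorithm is unlikely to stop while the ratio is clearly above one. There is unlikely to be a crossing once it is clearly below one. The range of thresholds in between is too short to contain many sensors.

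Section 2 compares the proof with earlier work. Section 3 fixes the model, and Section 4 records what is needed about the test statistics. Section 5 states and proves the main theorem. Section 6, which that proof does not use, examines the stopping rule, and Section 7 concludes. Supporting proofs are in the appendix.

## 2 Discussion of Earlier Work and Contributions

### 2.1 Earlier Work

The algorithm appears in [4, 5]. Our numbering and comments refer to the arXiv version of [5]. The argument there combines the BH theorem, concavity of the alternative distribution, an asymptotic formula for expected order statistics, a switching relation, a Chernoff bound, and the inequality $E\{m_1/R\}\ge 1-\gamma$ for the number $R$ of detections. It leaves gaps. The last inequality gives no upper bound on $E(R)$, and the switching relation, which holds for realizations, is applied to expectations. The argument also identifies the first and last crossings, which can differ with probability bounded away from zero. We know of no other proof of the theorem.

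The first-crossing rule is a step-up-down procedure in the sense of Tamhane, Liu and Dunnett [9], and its FDR control is due to Sarkar [8]. Our proof of that part is the monotonicity argument of Blanchard and Roquain [2, Lemma 3.2(i) and Proposition 3.3], written out in full. The exponential inequality is the standard one obtained by Chernoff's method [3].

The idea of trapping the BH crossing near a crossing of the mean count is due to Genovese and Wasserman [6]. The closest argument to ours is that of Pournaderi and Xiang [7, Appendix A]. They show that the first crossing after a number of rounds proportional to $m$ has the same limit as the last crossing. They work with a fixed i.i.d. mixture and use a Taylor expansion at a transversal crossing. The theorem of [5] requires a number of preset rounds that does not grow with $m$.

### 2.2 Contributions

We replace the convexity of expected order statistics, and the asymptotics behind it, by the monotonicity of one explicit function. A comparison at two adjacent points of a fixed grid then takes the place of any analysis at a limiting crossing. This treats all network sizes and object densities at once. The same estimate on individual rounds gives both the message bound and the power bound.

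The statement in [5] is informal on three points, which we settle as follows.

1. The message count is an upper bound, as in the abstract of [5]. The number $m_1$ is deterministic, as in its setup.
2. The algorithm stops at the first crossing, as in Section 5.1 of [5]. The pseudocode there instead stops at a round with no new message. With that rule the theorem is false (Theorem 6.1(b)).
3. A "suitably large" $k$ may or may not be allowed to depend on $m_1$, and we cover both readings. For large $k\ge m_1/(1-\gamma)$, the two outputs are identical with high probability. For $k$ chosen without knowledge of $m_1$, the powers agree to within any prescribed $\delta>0$. In that case $\delta=0$ is impossible (Theorem 6.1(a)).

## 3 Setup

We use the ideal sensing model of [5]. The sensors are split arbitrarily into a set $\mathcal S_0$ of $m_0$ null sensors and a set $\mathcal S_1$ of $m_1$ significant sensors, with $m=m_0+m_1$. The observations $\mathbf X_s$ are independent and may be multidimensional. The law of $\mathbf X_s$ is $\mu_{0s}$ for $s\in\mathcal S_0$ and $\mu_{1s}$ for $s\in\mathcal S_1$.

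As in [5], we assume that $\mu_{1s}\ll\mu_{0s}$ and that $\phi_s=d\mu_{1s}/d\mu_{0s}$ is nowhere constant, meaning that $\mu_{0s}\{\phi_s=c\}=0$ for every $c$.

For a given procedure, $V$ is the number of null sensors detected, $Z$ is the number of significant sensors detected, and $R=V+Z$. The FDR is $E\{V/\max(R,1)\}$, and the detection power is $Z/m_1$. The level $\gamma\in(0,1)$ is fixed.

## 4 Test Statistics

Sensor $s$ computes the statistic proposed in [5],

$$Y_s=\chi_s(\mathbf X_s),\qquad \chi_s(\mathbf x)=\mu_{0s}\{\mathbf x':\phi_s(\mathbf x')>\phi_s(\mathbf x)\}.$$

Let $F_s$ be the distribution function of $Y_s$ under $\mu_{1s}$. We call $F_s$ the *type* of the sensor.

**Lemma 4.1** *Under $\mu_{0s}$, the statistic $Y_s$ is uniform on $[0,1]$. The function $F_s$ is continuous, $F_s(0)=0$, and $F_s(\gamma)<1$. The ratio $F_s(t)/t$ is strictly decreasing on $(0,1]$.*

Proof: Given in the appendix. ∎

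## 5 Distributed Detection Algorithm

For $j=0,1,\dots,m$, put

$$t_j=\gamma j/m,\qquad N_j=\#\{s:Y_s\le t_j\}.$$

Round $j$ *passes* if $N_j\ge j$ and *fails* otherwise. Round $0$ always passes. The centralized BH procedure finds the last passing round $J^*$ and detects the sensors with $Y_s\le t_{J^*}$. Let $Z^*$ be its number of correct detections.

**Distributed BH algorithm with $k$ preset tests:**

1. In round $j=1,2,\dots$, each sensor with $Y_s\le t_j$ that has not yet spoken broadcasts one message. Every sensor then knows $N_j$.
2. Stop at the first failing round $\tau\ge k$, or at $\tau=m$ if there is none.
3. Let $J$ be the last passing round with $J\le\tau$. Detect the sensors with $Y_s\le t_J$.

The number of messages is $M=N_\tau$. We always have $J\le J^*$, and hence $Z\le Z^*$. If $J<J^*$, then round $\tau$ fails and $k\le\tau<J^*\le m$.

### 5.1 Communication Cost and Centralized Performance

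Apart from independence, we need one probabilistic fact.

**Lemma 5.1** *Let $N$ be a sum of independent indicator variables. Let $w>0$, $0<\epsilon<1$ and $q=(1+\epsilon)e^{-\epsilon}<1$. If $E(N)\ge(1+\epsilon)w$, then $\Pr\{N<w\}\le q^w$. If $E(N)\le(1-\epsilon)w$, then $\Pr\{N\ge w\}\le q^w$.*

Proof: Given in the appendix. ∎

**Theorem 5.2** *Fix $\gamma,\delta\in(0,1)$ and a finite set $\mathcal F$ of types. There are positive constants $k_0,C,c$, depending on nothing else, such that the following hold for every $k\ge k_0$, every network with types in $\mathcal F$, and every choice of $\mathcal S_1$.*

*(a) $FDR\le\gamma m_0/m\le\gamma$.*

*(b) $E(M)\le K:=\max\{k,\ m_1/(1-\gamma)\}$.*

*(c) With probability at least $1-Ce^{-ck}$, we have $Z\ge Z^*-\delta m_1$. If $k\ge m_1/(1-\gamma)$, then with at least this probability the distributed and centralized procedures detect exactly the same sensors.*

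Proof: **Constants.** Choose an integer $n\ge2$ such that every $F\in\mathcal F$ gives mass at most $\delta/2$ to every interval of length $3/n$. This is possible by uniform continuity. By Lemma 4.1,

$$\beta=\max_{F\in\mathcal F}F(\gamma)<1,\qquad 
\rho=\min_{F\in\mathcal F,\ 1\le i<n}\ \frac{F(i/n)/i}{F((i+1)/n)/(i+1)}>1 .$$

Set

$$\epsilon=(1-\gamma)\min\Big\{\frac{1-\beta}{2},\ \frac{\rho-1}{\rho+1}\Big\}<\frac12,\qquad q=(1+\epsilon)e^{-\epsilon}.$$

Take $k_0\ge\max\{n,1/\epsilon\}$ so large that $q^{k_0}\le1-q$. The function

$$\lambda(t)=\frac{\gamma m_0}{m}+\frac{\gamma}{m}\sum_{s\in\mathcal S_1}\frac{F_s(t)}{t},\qquad 0<t\le1,$$

is nonincreasing, and $E(N_j)=j\lambda(t_j)$ for $j\ge1$. Call round $j\ge1$ *atypical* if it fails although $\lambda(t_j)\ge1+\epsilon$, or passes although $\lambda(t_j)\le1-\epsilon$. By Lemma 5.1,

$$\Pr\{\text{round } j\text{ is atypical}\}\le q^j. \tag{1}$$

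**a)** Fix a null sensor $s$ and condition on all the other statistics. Lowering $y=Y_s$ cannot make a passing round fail, so $\tau$ and $J=J(y)$ are nonincreasing in $y$.

If no $y>0$ leads to the detection of $s$, then $s$ contributes nothing to the FDR. Otherwise, among the values $y>0$ that do, let $y_0$ minimize $J(y)$, and put $r=J(y_0)\ge1$. Every such $y$ is at most $t_r$. Indeed, either $J(y)=r$, or $J(y)>r$ and so $y<y_0\le t_r$.

Whenever $s$ is detected we also have $R=N_J\ge J\ge r$. Thus $s$ contributes at most $\mathbf 1\{Y_s\le t_r\}/r$ to $V/\max(R,1)$. This has conditional mean $\gamma/m$, and summing over $\mathcal S_0$ gives (a).

**b)** Let $\lfloor K\rfloor\le j\le m$. Then $m_1\le(1-\gamma)(j+1)$ and $j\ge k\ge1/\epsilon$. Since $t_j\le\gamma$,

$$E(N_j)\le\gamma j+\beta m_1\le\big(\gamma+(1-\gamma)\beta\big)j+1\le(1-2\epsilon)j+1\le(1-\epsilon)j. \tag{2}$$

If round $j$ fails, then $\tau\le j$ and $M\le N_j<j$. So $M\ge j$ forces round $j$ to be atypical. Since $M\le m$, inequality (1) gives

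$$E(M)=\sum_{j=1}^m\Pr\{M\ge j\}\le\lfloor K\rfloor-1+\frac{q^k}{1-q}\le K .$$

**c)** Suppose first that $k\ge m_1/(1-\gamma)$, so that $K=k$. If $J<J^*$, then $J^*>k$, and round $J^*$ is atypical by (2). Hence $\Pr\{J\ne J^*\}\le q^k/(1-q)$.

Now suppose that $m_1>(1-\gamma)k$. Let $x$ be the first of the points $1/n,2/n,\dots,1$ at which $\lambda(x)<1+\epsilon$. It exists because $\lambda(1)=\gamma$. If $x<1$, moving from $x$ to $x+1/n$ shrinks the sum in $\lambda$ by a factor of at least $\rho$. The constant term of $\lambda$ is at most $\gamma$, so

$$\lambda(x+1/n)\le\gamma\Big(1-\frac1\rho\Big)+\frac{1+\epsilon}{\rho}\le1-\epsilon$$

by the choice of $\epsilon$. Monotonicity now gives

$$\lambda\ge1+\epsilon\ \text{ on }(0,\,x-1/n],\qquad \lambda\le1-\epsilon\ \text{ on }[x+1/n,\,1], \tag{3}$$

where either interval may be empty.

Assume that $J<J^*$ and that no round $j\ge\lfloor k/n\rfloor$ is atypical. Then $n\le k\le\tau<J^*\le m$, round $\tau$ fails, and round $J^*$ passes. By (3),

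$$x-1/n<t_\tau<t_{J^*}<x+1/n .$$

Let $a$ be the last round with $t_a\le x-1/n$, so that $a<\tau$. If $x=1/n$, then $a=0$. Otherwise $a\ge\lfloor m/n\rfloor\ge\lfloor k/n\rfloor$ and $\lambda(t_a)\ge1+\epsilon$. In both cases round $a$ passes, and therefore

$$t_J\ge t_a>x-1/n-\gamma/m>x-2/n .$$

It follows that $Z^*-Z\le L$, where $L$ counts the significant sensors whose statistics lie in the nonrandom interval $(x-2/n,\ x+1/n)$.

By the choice of $n$, we have $E(L)\le\delta m_1/2\le(1-\epsilon)\delta m_1$. Applying (1) to the rounds and Lemma 5.1 to $L$ yields

$$\Pr\{Z^*-Z>\delta m_1\}\le\frac{q^{\lfloor k/n\rfloor}}{1-q}+q^{\delta(1-\gamma)k}.$$

The bounds in both cases are at most $Ce^{-ck}$ for suitable $C$ and $c$. ∎

**Remark:** Every network has finitely many types, so the theorem excludes no network. The types enter the constants only through $n$, $\beta$ and $\rho$. One $k_0$ therefore also serves any infinite family of types that admits a common $n$, a common upper bound $\beta<1$ and a common lower bound $\rho>1$. Part (a) holds for every $k\ge1$.

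## 6 Role of the Stopping Rule

We first justify the reading of the theorem adopted in Section 2.2.

**Theorem 6.1** *Let $\mu_{0s}=N(0,1)$ and $\mu_{1s}=N(1,1)$ for all $s$, and let $m_1=m/2$. Fix $k$ and let $m\to\infty$ through even values. There are $p,d>0$, depending only on $\gamma$, with the following properties.*

*(a) For the algorithm of Section 5, $\liminf\Pr\{Z<Z^*\}\ge p$.*

*(b) If the algorithm instead stops at the first round $j\ge k$ with no new message, then $\Pr\{Z^*-Z\ge d\,m_1\}\to1$.*

Proof: Given in the appendix. ∎

Exact agreement with a fixed $k$ is recovered by letting the algorithm run slightly past the first crossing.

**Theorem 6.2** *Let $\mathcal F$, $\beta$ and $K$ be as in Theorem 5.2 and its proof, and fix $\theta$ with $\gamma+(1-\gamma)\beta<\theta<1$. Change step 2 so that $\tau$ is the first round $j\ge k$ with $N_j<\theta j$, or $m$ if there is none. There are positive constants $k_0,C,c$, depending only on $\gamma,\beta,\theta$, such that for all $k\ge k_0$,*

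$$FDR\le\gamma m_0/m,\qquad E(M)\le K,\qquad \Pr\{J\ne J^*\}\le Ce^{-ck}.$$

Proof: Given in the appendix. ∎

## 7 Conclusion

The guarantees of the distributed BH algorithm rest on two monotonicity properties. The selected round is monotone in each statistic, which controls the FDR. The expected number of messages per round is monotone in the threshold, which confines the first and last crossings to one short interval. A single tail bound on each round then gives the communication cost and the detection power, with a number of preset tests that depends on neither the size of the network nor the number of objects.

## Appendix

### Proof of Lemma 4.1

We drop the subscript $s$. Under $\mu_0$, the variable $\phi(\mathbf X)$ has a continuous distribution, and $Y$ is its survival function evaluated at $\phi(\mathbf X)$. Hence $Y$ is uniform. Next,

$$F(t)=\int_{\{\chi\le t\}}\phi\,d\mu_0,\qquad \mu_0\{\chi\le t\}=t .$$

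So $F$ is continuous and $F(0)=0$. Since $\phi>0$ almost everywhere with respect to $\mu_0$, we have $F(\gamma)<1$.

The ratio $F(t)/t$ is the $\mu_0$-average of $\phi$ over $\{\chi\le t\}$. Let $0<u<v\le1$. Because $\chi$ is a nonincreasing function of $\phi$, every value of $\phi$ on $\{u<\chi\le v\}$ is strictly smaller than every value on $\{\chi\le u\}$. Both sets have positive measure, so $F(v)/v<F(u)/u$. ∎

### Proof of Lemma 5.1

Let $p_i$ be the means of the indicators. For $z>0$,

$$E(z^{N-w})=z^{-w}\prod_i\big(1+(z-1)p_i\big)\le z^{-w}e^{(z-1)E(N)}.$$

For the first claim, take $z=1/(1+\epsilon)$. Then $z^{N-w}\ge1$ on $\{N<w\}$, and the right side is at most $q^w$.

For the second, take $z=1/(1-\epsilon)$. Then $z^{N-w}\ge1$ on $\{N\ge w\}$, and the right side is at most $((1-\epsilon)e^{\epsilon})^w$. This is at most $q^w$ because $e^{2\epsilon}\le(1+\epsilon)/(1-\epsilon)$. ∎

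### Proof of Theorem 6.1

The common type $F$ has density $f(t)=\exp(\Phi^{-1}(1-t)-1/2)$, where $\Phi$ is the standard normal distribution function. This density is positive and decreasing, and it tends to infinity at $0$. Put $\beta=F(\gamma)$.

**a)** We have $E(N_k)\to\infty$ and $\operatorname{Var}(N_k)\le E(N_k)$, so round $k$ passes with probability tending to one. By the law of large numbers, with probability tending to one at least $(1-\beta)m/3$ significant sensors have $Y_s>\gamma$. For large $m$, round $m-1$ then fails.

Let $A$ be the event that $k<\tau<m$ and that at least $(1-\beta)m/3$ significant sensors are silent through round $\tau$. Then $\Pr(A)\to1$, and $A$ is determined by the record of who spoke in each round up to $\tau$. On $A$ we have $N_\tau\ge N_{\tau-1}\ge\tau-1$.

Given this record, the statistics of the silent sensors are independent, each conditioned to exceed $t_\tau$. Since $f$ is decreasing, each significant one lies in $(t_\tau,t_{\tau+1}]$ with probability at least $\gamma/m$. If two of them do, then round $\tau+1$ passes and $Z^*\ge Z+2$. We may therefore take $p$ to be the probability that a Poisson variable of mean $\gamma(1-\beta)/3$ is at least $2$.

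**b)** Let $D(t)=(t+F(t))/2-t/\gamma$. The ratio $D(t)/t$ decreases continuously from $+\infty$ and is negative at $\gamma$. So there is $t^*\in(0,\gamma)$ with $D>0$ on $(0,t^*)$ and $D(t^*)=0$. Choose $0<u<v<v'<t^*$ with $D(v)<D(u)$.

There are $m(v-u)/\gamma+O(1)$ rounds with $(t_{j-1},t_j]\subset(u,v]$, and for large $m$ they all come after round $k$. Since $D(v)<D(u)$, the law of large numbers shows that, with probability tending to one, these rounds outnumber the statistics in $(u,v]$. One of them then has no new message, so $t_J\le v$.

Since $D(v')>0$, round $\lceil mv'/\gamma\rceil$ passes with probability tending to one, and then $t_{J^*}\ge v'$. Every significant sensor with $Y_s\in(v,v']$ is then detected by the centralized procedure only. The claim follows with $d=(F(v')-F(v))/2$. ∎

### Proof of Theorem 6.2

The proof of Theorem 5.2(a) applies unchanged, because $J$ is still nonincreasing in each statistic and $N_J\ge J$.

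Choose $\epsilon\in(0,1)$ so small that

$$(1+\epsilon)\theta\le1-\epsilon,\qquad \gamma+(1-\gamma)\beta+\epsilon\le(1-\epsilon)\theta .$$

Put $q=(1+\epsilon)e^{-\epsilon}$ and $\eta_k=q^{\theta k}/(1-q^\theta)$. Take $k_0\ge1/\epsilon$ with $\eta_{k_0}\le1$.

For $\lfloor K\rfloor\le j\le m$, the first two inequalities in (2) give $E(N_j)\le(1-\epsilon)\theta j$. The event $M\ge j$ forces $N_j\ge\theta j$, which has probability at most $q^{\theta j}$ by Lemma 5.1. Hence $E(M)\le\lfloor K\rfloor-1+\eta_k\le K$.

For $k\le j\le m$, let $B_j=\{N_j<\theta j\}$ if $\lambda(t_j)\ge1-\epsilon$, and let $B_j=\{N_j\ge j\}$ otherwise. In both cases Lemma 5.1 gives $\Pr(B_j)\le q^{\theta j}$.

Suppose that $J<J^*$. Then $k\le\tau<J^*$ and $N_\tau<\theta\tau$. If $\lambda(t_\tau)\ge1-\epsilon$, then $B_\tau$ occurs. Otherwise $\lambda(t_{J^*})<1-\epsilon$ by monotonicity, and $B_{J^*}$ occurs. A union bound gives $\Pr\{J\ne J^*\}\le\eta_k$. ∎
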